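\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Outsourcing under unknown risk aversion:\\ which contracts are optimal in the exponential-normal model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-neutral firm delegates a project with Gaussian cost to a contractor with exponential utility, hidden efforts and unlimited liability, and decides which of them carries the debt. If the contractor's risk aversion is known, there is no optimal contract (Mirrlees). We let it be private, with a positive density on an interval, and optimize over all deterministic menus of measurable payments. Under a monotonicity condition on the prior, an optimal menu exists if the noise is large enough compared with the curvature of the surplus, or if the prior is narrow enough. This menu is essentially unique and is given by the Lambert function, and the contractors who carry the debt form an interval of types. For a uniform prior on $(v_0,(1+\eps)v_0)$, the cost of private information is equivalent to an explicit multiple of $\sqrt\eps$ as $\eps\to0$. If instead $v_0\ll\eps\ll1$ and the product of $v_0$ and the variance is fixed, a single affine contract is asymptotically optimal among all menus.
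\end{abstract}

\section{Introduction}

A public authority that delegates a project has to decide who carries the debt and how cost overruns are shared. Both decisions depend on the contractor's risk aversion, which the authority does not observe. Espinosa, Hillairet, Jourdain and Pontier \cite{EHJP} study them with exponential utilities and payments that are affine in the operational cost. When the risk aversion is unknown, their outsourcer offers one contract, and its problem reduces to choosing the most risk-averse type that will accept. Their work raises a broader question. If the outsourcer may offer any menu of payment rules, what should it offer, and which contractors should carry the debt?

There is a classical obstacle. With exponential utility, Gaussian noise and a known risk aversion, enormous and very unlikely penalties provide incentives at an arbitrarily small cost, so that no optimal contract exists. This observation is due to Mirrlees \cite{Mir}. The static model is therefore usually solved within the affine class, as in the theory of public-private partnerships \cite{IM}. The best known justifications of that class change the agent's possible actions: continuous-time control in \cite{HM}, an unknown action set for a risk-neutral agent in \cite{Car}.

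We show that the incomplete information introduced in \cite{EHJP} removes the obstacle. A penalty that is tuned to one risk aversion hardly deters a slightly less risk-averse contractor, who can sign the same contract and shirk. Our setting has a risk-neutral outsourcer, a Gaussian cost, unlimited liability and deterministic menus. The results are the following.
\begin{itemize}
\item For every prior with a positive density, the outsourcer's value is strictly below Mirrlees' supremum. The bound comes from a problem with two relative entropies, one for the risk premium and one for the information rent (Theorem \ref{th:bound}).
\item Under either of two hypotheses, (H1) and (H2) below, the bound is attained by an explicit and essentially unique menu (Theorem \ref{th:main}, the main result). For a uniform prior on $(v_0,v_1)$, an effort cost $cx^2/2$ and a variance $\sigma^2$, (H1) holds if $4c\sigma^2v_0\ge1$. Hypothesis (H2) covers every technology and every variance when a uniform prior is narrow enough.
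\item Under the same hypotheses the investment is outsourced to an interval of types (Theorem~\ref{th:comp}).
\item For uniform priors of vanishing relative width, we compute the loss. We also find a scaling in which such a vanishing uncertainty makes the usual affine contract asymptotically optimal (Theorem \ref{th:small}).
\end{itemize}

The closest earlier work is by Jullien, Salani\'e and Salani\'e \cite{JSS}. They combine moral hazard with private risk aversion in a model with two outcomes, and show that the power of incentives decreases with risk aversion. Private risk aversion in insurance, without hidden effort, is studied in \cite{LM}. Our general plan is to solve a relaxed problem type by type and then rule out joint deviations in report and effort. It comes from \cite{Mye} and from Castro-Pires, Chade and Swinkels \cite{CCS}, whose agent has a known utility of money and a private cost of effort. Existence of optimal contracts is studied in \cite{MS,KRS} and, under limited liability, in \cite{AW}. For continuous-time models see \cite{HHMP,AEH}. We know of no earlier solution of the static Bayesian problem with a continuum of risk aversions and unrestricted payments.

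Two tools are borrowed from other fields. The Lambert function is known to arise when a sum of two opposite relative entropies is minimized \cite{Nie}. Joint deviations are controlled by a Gaussian convexity argument from spin glass theory \cite{AC,Chen}, which rests on the Bou\'e--Dupuis formula \cite{BD}.

Section \ref{sec:pb} formulates the problem, Section \ref{sec:res} states the results and Section \ref{sec:ex} checks the hypotheses on examples. The proofs are in Sections \ref{sec:p1} to \ref{sec:p4}.

\section{Problem formulation}\label{sec:pb}

\subsection{Costs and revenue}

We follow the notation of \cite{EHJP}. Firm $I$ owns a project and firm $J$ operates it. The investment is $D+a$, where $D>0$ is fixed and $a\ge0$ improves quality. Firm $J$ makes an operating effort $e\ge0$ and pays the operational cost
\[
C^{op}=\bar\mu+\sigma Y-\varphi(e)-\delta\psi(a),
\]
where $Y$ is standard Gaussian and $\sigma,\delta>0$. The two firms borrow at rates $r_I,r_J\ge0$. The functions below are continuous on $\R_+$ and $C^1$ on $(0,\infty)$.
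\begin{itemize}
\item $\varphi$ and $\psi$ vanish at $0$ and are increasing and strictly concave. Their derivatives tend to $+\infty$ at $0$ and to $0$ at infinity.
\item The social benefits $b^e(e)$ and $b^a(a)$ are nondecreasing and concave. Their derivatives tend to $0$ at infinity.
\item The debt aversion $f$ of firm $I$ is increasing and convex.
\end{itemize}
Firm $I$ observes $C^{op}$, but not the efforts of firm $J$. It pays $R(C^{op})$, where $R:\R\to\R$ is any Borel function.

\subsection{Optimization problems}

A contract $\mathfrak c$ is of one of three kinds.
\begin{itemize}
\item \emph{Situation 1 (outsourcing).} The contract specifies $R$. Firm $J$ chooses the action $\xi=(e,a)$ and has the expense $k=e+(1+r_J)(D+a)$. Firm $I$ gets $b^e(e)+b^a(a)-\E R(C^{op})$.
\item \emph{Situation 2 (debt issuance).} The contract specifies $a$ and $R$. Firm $J$ chooses $\xi=e$ and has the expense $k=e$. Firm $I$ gets $b^e(e)+b^a(a)-\E R(C^{op})-f((1+r_I)(D+a))$.
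\item \emph{Situation 0 (no project).} Firm $J$ gets $0$ and firm $I$ gets $-p$, where $p\in\R$.
\end{itemize}
We write $I(\mathfrak c,\xi)$ for the payoff of firm $I$. In Situations 1 and 2, the income of firm $J$ is $X=R(C^{op})-C^{op}-k$. If its risk aversion (its \emph{type}) is $v$, its certainty equivalent is
\[
J(v,\mathfrak c,\xi)=-\frac1v\ln\E\,\ee^{-vX}\in[-\infty,\infty).
\]

Firm $J$ knows its type. For firm $I$ the type is a random variable $\V$, independent of $Y$, with values in $(v_0,v_1)$, where $0<v_0<v_1<\infty$. It has a distribution function $G$ and a density $g>0$. We set
\[
\rho(v)=\frac{G(v)}{v\,g(v)}.
\]
A \emph{menu} is a Borel family $(\mathfrak c_v,\xi_v)_{v_0<v<v_1}$ such that
\begin{equation}\label{IC}
U(v):=J(v,\mathfrak c_v,\xi_v)\ \ge\ \max\{0,\,J(v,\mathfrak c_w,\xi)\}\qquad\text{for all types $v,w$ and all actions $\xi$}.
\end{equation}
The number $U(v)$ is the information rent of type $v$. The value of firm $I$ is
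\[
u_I=\sup_{\text{menus}}\E\,I(\mathfrak c_\V,\xi_\V),
\]
and a \emph{Stackelberg equilibrium} is a menu that attains it. The expectation is well defined in $[-\infty,\infty)$ by \eqref{payoff} below.

\begin{remark}
In \cite{EHJP} the cost is bounded from below, $\delta$ has either sign, firm $I$ is risk averse, and it offers a single affine payment. There is also an observable maintenance effort, which we omit. We work in the exponential-normal model because it is the standard setting of Mirrlees' example. Lotteries over contracts are not considered.
\end{remark}

\section{Main results}\label{sec:res}

\subsection{Efforts and surplus in Situations 1 and 2}

For $\theta\ge0$ let
\[
e^*(\theta)=(\varphi')^{-1}\Big(\frac1\theta\Big),\qquad a^*(\theta)=(\psi')^{-1}\Big(\frac{1+r_J}{\delta\theta}\Big),\qquad e^*(0)=a^*(0)=0 .
\]
The actions $\xi_1(\theta)=(e^*(\theta),a^*(\theta))$ and $\xi_2(\theta)=e^*(\theta)$ are the best responses found in \cite{EHJP} to an affine payment of slope $1-\theta$. We shall see that every action taken in a menu has this form, and we call $\theta$ its \emph{power}. Put
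\begin{align*}
\Sigma(\theta)&=(b^e+\varphi)(e^*(\theta))-e^*(\theta)-\bar\mu,\\
N_1(\theta)&=(b^a+\delta\psi)(a^*(\theta))-(1+r_J)(D+a^*(\theta)),\\
N_2&=\max_{a\ge0}\big\{(b^a+\delta\psi)(a)-f((1+r_I)(D+a))\big\}.
\end{align*}
By strict concavity, the last maximum is attained at a single point $\hat a_2$. For the same reason $\Sigma$ increases up to some $\theta_e\ge1$ and then decreases, and $N_1$ does the same with some $\theta_a\ge1$. The surplus functions are
\[
S_0=-p,\qquad S_1=\Sigma+N_1,\qquad S_2=\Sigma+N_2,\qquad S=\max(S_0,S_1,S_2).
\]
We assume throughout that the project is worthwhile, that is, $\max S>-p$. Then $S(0)<\max S$. The smallest maximizer $\theta^*$ of $S$ lies in $(0,\max(\theta_e,\theta_a)]$. If the type were known, the value of firm $I$ would be $\max S$ and would not be attained (Remark \ref{rem:mir}).

\subsection{An entropy problem}

For a positive function $Z$ of $Y$ with $\E Z=1$, let
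\[
H^-(Z)=-\E\ln Z,\qquad H^+(Z)=\E[Z\ln Z].
\]
Both belong to $[0,\infty]$ and vanish only for $Z=1$. For $m\ge0$ and $\rho>0$, define
\begin{equation}\label{Phi}
\Phi(m,\rho)=\inf\big\{H^-(Z)+\rho H^+(Z):\ \E Z=1,\ \E[YZ]=m\big\}.
\end{equation}

\begin{lemma}\label{lem:min}
There is a unique pair $(\lambda,A)\in\R_+\times\R$ for which the function $\ell=\ell_{m,\rho}$ defined by
\begin{equation}\label{ell}
\rho\,\ell(y)-\ee^{-\ell(y)}=\lambda y-A
\end{equation}
satisfies $\E\,\ee^{\ell(Y)}=1$ and $\E[Y\ee^{\ell(Y)}]=m$. This function is nondecreasing, convex and Lipschitz, and $Z=\ee^{\ell(Y)}$ is the only minimizer in \eqref{Phi}.
\end{lemma}

We write $\lambda(m,\rho)$ for the multiplier and $\eta(m,\rho)$ for the entropy $H^+$ of the minimizer. With the Lambert function $W$, the inverse of $x\mapsto x\ee^x$ on $\R_+$, equation \eqref{ell} reads
\[
\ell_{m,\rho}(y)=-\ln\Big(\rho\,W\big(\rho^{-1}\ee^{(A-\lambda y)/\rho}\big)\Big).
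\]

\subsection{Stackelberg equilibrium}

Define
\[
\Gamma(v,\theta)=\frac1v\,\Phi\big(\sigma v\theta,\rho(v)\big),\qquad
\bar u=\E\Big[\max_{\theta\ge0}\{S(\theta)-\Gamma(\V,\theta)\}\Big].
\]
The function $\Gamma(v,\cdot)$ is continuous, vanishes at $0$ and is strictly increasing (Lemma \ref{lem:prop}). Hence the maximum is attained, and all maximizers lie in $[0,\theta^*]$.

\begin{theorem}\label{th:bound}
For every prior as in Section \ref{sec:pb}, $u_I\le\bar u<\max S$.
\end{theorem}

We now describe a menu. Let $\hat\theta(v)$ be the smallest maximizer of $S-\Gamma(v,\cdot)$, and let $\hat\imath(v)$ be the smallest $i\in\{0,1,2\}$ with $S_i(\hat\theta(v))=S(\hat\theta(v))$. Set
\[
\hat m(v)=\sigma v\hat\theta(v),\qquad q(v)=\frac{\eta(\hat m(v),\rho(v))}{v^2},\qquad \hat U(v)=\int_v^{v_1}q(w)\,dw .
\]
Type $v$ is placed in Situation $\hat\imath(v)$, with $a=\hat a_2$ if $\hat\imath(v)=2$. If $\hat\imath(v)\ne0$, it takes the action $\xi_{\hat\imath(v)}(\hat\theta(v))$. Let $\hat k(v)$ and $\hat C(v)$ be the resulting expense and expected operational cost. The payment is
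\begin{equation}\label{R}
\hat R_v(C)=C+\hat k(v)+\hat U(v)-\frac1v\,\ell_{\hat m(v),\rho(v)}\Big(\frac{C-\hat C(v)}{\sigma}\Big).
\end{equation}
We consider two hypotheses.
\begin{description}
\item[(H1)] For some $K>0$ and $\bar\theta>\theta^*$, the function $S(\theta)+K\theta^2/2$ is convex on $[0,\bar\theta]$ and the function $\rho(v)+K/(4\sigma^2v)$ is nondecreasing.
\item[(H2)] For some $\gamma>0$, the function $\rho(v)-\gamma\ln v$ is nondecreasing and $\rho\le\eps_0$. Here $\eps_0>0$ depends only on $(\gamma,v_0,\sigma,S)$ and is fixed in the proof of Proposition \ref{prop:mono}.
\end{description}

\begin{theorem}\label{th:main}
Assume (H1) or (H2). Then the family above satisfies \eqref{IC}, it is a Stackelberg equilibrium, and $u_I=\bar u$. The power $\hat\theta$ is nonincreasing and the rent $\hat U$ is convex.

The equilibrium is unique up to null sets of types and of costs, and up to replacing $\hat\imath(v)$ by another index $i$ with $S_i(\hat\theta(v))=S(\hat\theta(v))$.
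\end{theorem}

\begin{remark}
When $\hat\theta(v)>0$, the payment \eqref{R} is strictly concave. The share of a marginal cost increase borne by firm $J$ is
\[
1-\hat R_v'=\frac{\lambda}{\sigma v\,(\rho+\ee^{-\ell})}.
\]
It rises from $0$ for very low costs to $\lambda/(\sigma v\rho)$ for large overruns. This shape is a compromise between the two terms in \eqref{Phi}. The term $H^-$ measures the risk premium, and Mirrlees' penalties drive it to $0$. The term $H^+$ measures the rent conceded to less risk-averse types. It is smallest for $Z=\ee^{mY-m^2/2}$, which corresponds to an affine payment.
\end{remark}

\subsection{Comparison between the two situations}

\begin{theorem}\label{th:comp}
Assume (H1) or (H2), and consider the equilibrium above. A type that operates the project carries the debt if and only if $N_1(\hat\theta(v))\ge N_2$. The types that carry the debt form an interval, and the types in Situation 0 form an interval ending at $v_1$. Either interval may be empty.

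Assume also that $\theta_e\le\theta_a$, which holds if $b^e$ is constant. Then there are $v_0\le w_1\le w_2\le v_1$ such that firm $I$ outsources the investment for $v<w_1$, issues the debt for $w_1<v<w_2$, and gives up the project for $v>w_2$. Moreover $w_1>v_0$ if $\max S_1>\max S_2$, and $w_1=v_0$ if $\max S_1<\max S_2$.
\end{theorem}

With a known type, the decision would rest only on the sign of $\max S_1-\max S_2$. So when $\theta_e\le\theta_a$, private risk aversion can move the decision away from outsourcing, but not towards it.

\subsection{Small uncertainty}

For $r\in[0,\infty]$ and $m\ge0$, let
\[
h_r(m)=\int_0^m\min(x,\sqrt{2r})\,dx .
\]
It equals $m^2/2$ for $m\le\sqrt{2r}$ and $\sqrt{2r}\,m-r$ otherwise.

\begin{theorem}\label{th:small}
Let $\V$ be uniform on $(v_0,(1+\eps)v_0)$, let $S$ be fixed, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] If $v_0$ and $\sigma$ are fixed, a Stackelberg equilibrium exists for all small $\eps$, and
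\[
\max S-u_I\sim\frac{2\sqrt2}{3}\,\sigma\theta^*\sqrt\eps .
\]
\item[(ii)] Let $v_0\to0$ with $\omega=v_0\sigma^2$ fixed and $\eps/v_0\to\infty$. Then
\[
u_I\to u_{\rm aff}:=\max_{\theta\ge0}\{S(\theta)-\omega\theta^2/2\},
\]
and offering at most one contract, with an affine payment, is asymptotically optimal.
\item[(iii)] Let $v_0\to0$ with $\omega=v_0\sigma^2$ fixed and $\eps/v_0\to\tau<\infty$. Assume that $S$ satisfies the convexity condition in (H1) with $K\le4\omega$. Then
\[
u_I\to\int_0^1\max_{\theta\ge0}\big\{S(\theta)-h_{\tau t}(\sqrt\omega\,\theta)\big\}\,dt>u_{\rm aff},
\]
whereas no menu of affine payments gives more than $u_{\rm aff}$.
\end{enumerate}
\end{theorem}

The constant in (i) does not depend on the level of risk aversion. The scaling in (ii) and (iii) leaves unchanged both Mirrlees' value $\max S$ and the affine value $u_{\rm aff}$. It describes a project whose noise is large compared with the effect of effort. The limit in (iii) moves from the first value to the second as $\tau$ goes from $0$ to $\infty$.

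\section{Examples}\label{sec:ex}

\paragraph{Priors.} Let $g(v)$ be proportional to $v^{-n}$, with $n\ge0$. The cases $n=0,1,2$ make $\V$, $\ln\V$ and $1/\V$ uniform. One finds $v^2\rho'(v)=v_0(v/v_0)^n\ge v_0$. So the condition on $\rho$ in (H1) holds for every $v_1$ as soon as $4\sigma^2v_0\ge K$. Hypothesis (H2) holds with $\gamma=1/2$ when $v_1$ is close enough to $v_0$.

\paragraph{The textbook model.} Take $b^e=0$ and $\varphi(e)=\sqrt{2e/c}$, so that reducing the cost by $x$ requires the expense $cx^2/2$. Take $r_J$ so large that $N_1<N_2$ everywhere. Then $\Sigma(\theta)=(\theta-\theta^2/2)/c-\bar\mu$, and we may take $K=1/c$. For the priors above, Theorem \ref{th:main} applies when $4c\sigma^2v_0\ge1$. Equivalently, the usual affine share $1/(1+c\sigma^2v_0)$ is at most $4/5$.

\paragraph{The technology of \cite{EHJP}.} In their numerical example $\delta=1$, $r_J<1$, $b^e(e)=\sqrt e$ and $b^a(a)=a/(1+a)$. Also $\varphi(x)=\psi(x)=c_1\sqrt x$ on $[0,1]$, with $c_1=1/(3+3\pi/4)$. Both $\theta_e$ and $\theta_a$ are smaller than $\bar\theta=2/c_1$, and $e^*,a^*\le1$ on $[0,\bar\theta]$. On this interval $\Sigma''=-c_1^2/2$ and $N_1''\ge-5c_1^2/8$. A maximum of convex functions is convex, so we may take $K=9c_1^2/8<0.04$. Give the Gaussian cost their variance $\sigma^2=1/12$. Then (H1) holds for the priors above whenever $v_0\ge0.12$, for all $r_I$, $f$ and $v_1$. The risk aversion used in \cite{EHJP} is $1$.

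\section{Proofs for the entropy problem}\label{sec:p1}

We use the entropy inequality $\E[Z\zeta]\le H^+(Z)+\ln\E\,\ee^\zeta$ several times. In particular, $H^+(Z)<\infty$ implies $\E[|Y|Z]<\infty$.

\begin{proof}[Proof of Lemma \ref{lem:min}]
The map $x\mapsto\rho x-\ee^{-x}$ is a smooth concave bijection of $\R$ with derivative larger than $\rho$. So \eqref{ell} defines $\ell$ as a smooth function of $(y,\lambda,A,\rho)$. It is convex and Lipschitz in $y$, and nondecreasing if $\lambda\ge0$. This function and its first derivatives grow at most linearly in $y$, locally uniformly in the parameters. We may therefore differentiate under the expectations below.

Write $\ell$ for $\ell(Y)$, and let $Z=\ee^\ell$, $\kappa=Z^2/(1+\rho Z)$ and $\bar\kappa=\E\kappa$. By \eqref{ell},
\[
dZ=\kappa\,(Y\,d\lambda-dA-\ell\,d\rho).
\]
As $A$ runs through $\R$, $\E Z$ decreases strictly from $\infty$ to $0$. Hence $\E Z=1$ determines $A$ as a $C^1$ function of $(\lambda,\rho)$. Let $\nu$ be the probability with density $\kappa/\bar\kappa$. Eliminating $dA$ through $\E\,dZ=0$, we find that $m=\E[YZ]$ and $\eta=\E[\ell Z]$ satisfy
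\begin{equation}\label{diff}
\begin{aligned}
dm&=\bar\kappa\,\big(\Var_\nu(Y)\,d\lambda-\Cov_\nu(Y,\ell)\,d\rho\big),\\
d\eta&=\bar\kappa\,\big(\Cov_\nu(Y,\ell)\,d\lambda-\Var_\nu(\ell)\,d\rho\big).
\end{aligned}
\end{equation}
So $m$ is strictly increasing in $\lambda$, and $\lambda=0$ gives $Z=1$ and $m=0$. Gaussian integration by parts gives $m=\lambda\bar\kappa$. Since $z^2/(1+\rho z)$ is convex, Jensen's inequality yields
\begin{equation}\label{jensen}
\lambda\le(1+\rho)m\qquad\text{for }\lambda\ge0 .
\end{equation}
Thus $\lambda\mapsto m$ is a bijection of $\R_+$.

Finally, $\chi(z)=-\ln z+\rho z\ln z$ is strictly convex and $\chi'(Z)=\lambda Y-A+\rho$. Let $\tilde Z$ be a positive density with $\E[|Y|\tilde Z]<\infty$. Taking expectations in $\chi(\tilde Z)\ge\chi(Z)+\chi'(Z)(\tilde Z-Z)$ gives
\begin{equation}\label{lagr}
H^-(\tilde Z)+\rho H^+(\tilde Z)-\lambda\E[Y\tilde Z]\ \ge\ H^-(Z)+\rho\eta-\lambda m,
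\end{equation}
with equality only if $\tilde Z=Z$ almost surely.
\end{proof}

\begin{lemma}\label{lem:prop}
The functions $\Phi,\lambda,\eta$ of $(m,\rho)$ are $C^1$ and vanish at $m=0$. Moreover:
\begin{enumerate}
\item[(a)] $\partial_m\Phi=\lambda$, $\partial_\rho\Phi=\eta$ and $\partial_m\lambda>0$;
\item[(b)] $B:=\partial_m\eta=\partial_\rho\lambda\ge0$, and $\partial_\rho\eta=-\bar\kappa\Var_\nu(\ell-BY)\le0$;
\item[(c)] $2\eta\ge m^2$ and $\Phi(m,\rho)\le\rho m^2/2+h_\rho(m)$;
\item[(d)] for any $(m,\rho)$ and $(m',\rho')$, the corresponding values satisfy
\[
(\rho'-\rho)(\eta'-\eta)\le(\lambda'-\lambda)(m'-m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The regularity, the inequality $\partial_m\lambda>0$ and (b) follow from \eqref{diff}, with $B=\Cov_\nu(Y,\ell)/\Var_\nu(Y)$. This number is nonnegative because $\ell$ is nondecreasing. Next,
\[
d\Phi=\E[\chi'(Z)\,dZ]+\eta\,d\rho=\lambda\,dm+\eta\,d\rho,
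\]
which completes (a).

The entropy inequality with $\zeta=mY$ gives $2\eta\ge m^2$. By \eqref{ell}, $\ell\ge(\lambda Y-A)/\rho$, so $\E Z=1$ forces $A\ge\lambda^2/(2\rho)$. Multiplying \eqref{ell} by $Z$ and taking expectations gives
\[
1=\rho\eta-\lambda m+A\ \ge\ \frac{(\lambda-\rho m)^2}{2\rho}.
\]
With \eqref{jensen} we get $\lambda\le\rho m+\min(m,\sqrt{2\rho})$. Integrating in $m$ proves (c).

For (d), apply \eqref{lagr} at each of the two points, with $\tilde Z$ the minimizer at the other point, and add.
\end{proof}

\begin{lemma}\label{lem:huber}
For each $M>0$, $\Phi(m,\rho)/h_\rho(m)\to1$ as $\rho\to0$, uniformly in $m\in(0,M]$.
\end{lemma}

\begin{proof}
Let $n=\min(m,\sqrt{2\rho})$, so that $h_\rho(m)=nm-n^2/2\ge nm/2$. By Lemma \ref{lem:prop}(c), the ratio is at most $1+\rho m/n\le1+\max(\rho,M\sqrt{\rho/2})$.

For the lower bound, fix $t\in(0,1)$. Put $L=tn$ and $\rho_1=n^2/2\le\rho$. Split $LY=T_1+T_2$, where $T_1=\min(LY,t)$ and $T_2=(LY-t)^+$. Let $Z$ be the minimizer.

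For $s<1$ and $z>0$, the bound $\ln x\le x-1$ at $x=z(1-s)$ gives $sz\le z-1-\ln z-\ln(1-s)$. Also $\E T_1\le0$, $T_1\le t$ and $|T_1|\le L|Y|$. So, by Taylor's formula,
\[
\E[T_1Z]\le H^-(Z)-\E\ln(1-T_1)\le H^-(Z)+L^2/2+C_tL^3,
\]
where $C_t$ depends only on $t$. By the entropy inequality,
\[
\E[T_2Z]\le\rho_1H^+(Z)+\rho_1\ln\big(1+\E\,\ee^{(LY-t)/\rho_1}\big)\le\rho H^+(Z)+\rho_1\ee^{-(t-t^2)/\rho_1}.
\]
The left-hand sides add up to $Lm$. Therefore
\[
\Phi(m,\rho)\ge tnm-\frac{n^2}2\Big(t^2+2C_t\sqrt{2\rho}+\ee^{-(t-t^2)/\rho}\Big).
\]
For small $\rho$ the bracket is at most $t$, and then $\Phi(m,\rho)\ge t\,h_\rho(m)$ for all $m$. Since $t<1$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:narrow}
Let $\gamma>0$ and $0<m_-<m_+$. There is $\rho_0>0$ such that
\[
m\,\partial_m\eta+\gamma\,\partial_\rho\eta\le2\eta\qquad\text{on }[m_-,m_+]\times(0,\rho_0].
\]
\end{lemma}

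\begin{proof}
All limits are taken as $\rho\to0$, uniformly in $m\in[m_-,m_+]$. We have $H^-(Z)\le\Phi\to0$, so $Z\to1$ in $L^1$ by Pinsker's inequality. As $\ell$ is monotone, $\ell\to0$ uniformly on $[-1,1]$. Hence, for small $\rho$, $|\ell|\le1$ and $\kappa\ge1/2$ on $\{|Y|\le1\}$. With $B_0=\E_\nu[\ell-BY]$ and $c_0=\frac14\E[Y^2;|Y|\le1]$, Lemma \ref{lem:prop}(b) gives
\[
-\partial_\rho\eta=\E\big[\kappa(\ell-B_0-BY)^2\big]\ge\tfrac12\,\E\big[\tfrac12(B_0+BY)^2-1;\ |Y|\le1\big]\ge c_0B^2-1 .
\]
It follows that
\[
m\,\partial_m\eta+\gamma\,\partial_\rho\eta\le mB-\gamma c_0B^2+\gamma\le\frac{m_+^2}{4\gamma c_0}+\gamma .
\]
On the other hand, $\eta=\partial_\rho\Phi$ is nonincreasing in $\rho$. So, by Lemma \ref{lem:huber},
\[
\eta(m,\rho)\ge\frac{\Phi(m,4\rho)-\Phi(m,\rho)}{3\rho}\sim\frac{m\sqrt{2\rho}}{3\rho}\to\infty.\qedhere
\]
\end{proof}

\section{Proofs for the Stackelberg equilibrium}\label{sec:p2}

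\subsection{Reduction to one effort}

Let $x$ be the cost reduction controlled by firm $J$. It is $\varphi(e)+\delta\psi(a)$ in Situation 1 and $\varphi(e)$ in Situation 2. Let $k_i(x)$ be the least expense that produces $x$ in Situation $i$.

The action $\xi_i(\theta)$ is the only maximizer of $\theta x-k$. Its reduction $x_i(\theta)$ is a continuous increasing bijection from $\R_+$ onto the interval of feasible reductions. Hence $\xi_i(\theta)$ is the only cheapest way to produce $x_i(\theta)$, and $k_i$ has a supporting line of slope $\theta$ there. This slope varies continuously with the point. So $k_i$ is convex and
\begin{equation}\label{slope}
k_i'(x_i(\theta))=\theta .
\end{equation}
The law of $C^{op}$ depends on the action only through $x$. It is therefore enough to test \eqref{IC} against cheapest actions. For the same reason, in any menu each type in Situation $i\ne0$ takes an action $\xi_i(\theta_v)$. We write $x_v=x_i(\theta_v)$.

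Let $X_v$ be the income of this type, and define a function of $Y$ by
\[
Z_v=\ee^{-v(X_v-U(v))}.
\]
Then $\E Z_v=1$ and $\E X_v=U(v)+H^-(Z_v)/v$. In Situation 0, put $\theta_v=0$ and $Z_v=1$. By the definition of the surplus,
\begin{equation}\label{payoff}
I(\mathfrak c_v,\xi_v)\le S(\theta_v)-U(v)-H^-(Z_v)/v .
\end{equation}
When $H^-(Z_v)<\infty$, equality holds exactly if $S_i(\theta_v)=S(\theta_v)$ and, in Situation 2, $a=\hat a_2$.

Suppose now that type $sv$ signs $\mathfrak c_v$ and produces the reduction $x_v-\sigma y$ at least expense. This replaces $Y$ by $Y+y$ in the cost. Its certainty equivalent is then
\begin{equation}\label{dev}
U(v)+k_i(x_v)-k_i(x_v-\sigma y)-\frac1v\Lambda_v(s,y),\qquad\text{where }\Lambda_v(s,y)=\frac1s\ln\E\big[Z_v(Y+y)^s\big].
\end{equation}

\subsection{The upper bound}

For an arbitrary payment, every change of effort may give type $v$ the certainty equivalent $-\infty$. So the usual first-order condition for effort is not available. We obtain it from the deviations of neighbouring types.

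\begin{lemma}\label{lem:local}
In any menu, $U$ is nonincreasing. At every point $v$ where $U$ is differentiable,
\[
-U'(v)\ge H^+(Z_v)/v^2,\qquad\text{and}\qquad\E[YZ_v]=\sigma v\theta_v\ \text{ if }\theta_v>0 .
\]
\end{lemma}

\begin{proof}
For $s<1$, Jensen's inequality gives $\Lambda_v(s,0)\le0$. So $U(sv)\ge U(v)$ by \eqref{IC} and \eqref{dev}. In Situation 0 this holds because $U(v)=0$, and the other claims are then trivial.

Let $U$ be differentiable at a type $v$ in Situation $i\ne0$. Take any $t\in\R$ if $\theta_v>0$, and $t=0$ otherwise. For small $\eps>0$ the deviation $(s,y)=(1-\eps,\eps t)$ is feasible. Put $\zeta=tY-\ln Z_v$. The Gaussian shift formula gives
\[
(1-\eps)\Lambda_v(1-\eps,\eps t)=\ln\E[Z_v\ee^{\eps\zeta}]-\frac{\eps^2t^2}2\le\E\big[Z_v(\ee^{\eps\zeta}-1)\big].
\]
As $\eps\downarrow0$, $(\ee^{\eps\zeta}-1)/\eps$ decreases to $\zeta$, and $\E[Z_v\ee^\zeta]=\ee^{t^2/2}<\infty$. By monotone convergence,
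\[
\limsup_{\eps\downarrow0}\ \Lambda_v(1-\eps,\eps t)/\eps\le\E[Z_v\zeta]\in[-\infty,\infty).
\]
Now $U((1-\eps)v)$ is at least \eqref{dev}. Subtract $U(v)$, divide by $\eps$ and use \eqref{slope}:
\[
-vU'(v)\ge\sigma t\theta_v-\frac1v\E\big[Z_v(tY-\ln Z_v)\big].
\]
The choice $t=0$ gives the bound on $H^+(Z_v)$. In particular $H^+(Z_v)$ and $\E[|Y|Z_v]$ are finite. If $\theta_v>0$, then $t(\sigma\theta_v-\E[YZ_v]/v)$ is bounded above over all $t\in\R$, so the coefficient of $t$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bound}]
Take any menu. Since $U$ is nonnegative and nonincreasing, Lemma \ref{lem:local} gives
\begin{equation}\label{rent}
U(v)\ge\int_v^{v_1}\frac{H^+(Z_w)}{w^2}\,dw .
\end{equation}
By Fubini's theorem, $\E U(\V)\ge\E[\rho(\V)H^+(Z_\V)/\V]$. With \eqref{payoff}, this yields
\begin{equation}\label{chain}
\E\,I(\mathfrak c_\V,\xi_\V)\le\E\Big[S(\theta_\V)-\frac{H^-(Z_\V)+\rho(\V)H^+(Z_\V)}{\V}\Big]\le\E\big[S(\theta_\V)-\Gamma(\V,\theta_\V)\big]\le\bar u .
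\end{equation}
The second inequality uses Lemma \ref{lem:local} when $\theta_v>0$, and $\Gamma(v,0)=0$ otherwise.

Finally, $S(0)<\max S$ and $\Gamma(v,\theta)>0$ for $\theta>0$. So the maximum of $S-\Gamma(v,\cdot)$ is less than $\max S$ for every $v$, and $\bar u<\max S$.
\end{proof}

\subsection{Monotonicity}

\begin{proposition}\label{prop:mono}
Under (H1) or (H2), $\hat\theta$ and $q$ are nonincreasing. Moreover $\hat\theta(v)$ is the only maximizer of $S-\Gamma(v,\cdot)$, except for countably many $v$.
\end{proposition}

\begin{proof}
Under either hypothesis $\rho$ is increasing. By Lemma \ref{lem:prop}(a,b), the derivative
\[
\partial_\theta\Gamma(v,\theta)=\sigma\lambda(\sigma v\theta,\rho(v))
\]
is then strictly increasing in $v$ for $\theta>0$. Let $v<w$, and let $\theta$ and $\theta'$ be maximizers for $v$ and $w$. Then
\[
\Gamma(w,\theta')-\Gamma(w,\theta)\le S(\theta')-S(\theta)\le\Gamma(v,\theta')-\Gamma(v,\theta),
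\]
which excludes $\theta'>\theta$. So the sets of maximizers are ordered, and the claims about $\hat\theta$ follow.

We turn to $q$. Fix $v<w$, and let $\theta=\hat\theta(v)$ and $\theta'=\hat\theta(w)\le\theta$. Write $m,\rho,\lambda,\eta$ for the values at $v$, and $m',\rho',\lambda',\eta'$ for those at $w$. We must show that $\eta'\le(w/v)^2\eta$.

\emph{Under (H1).} If $m'\le m$, then $\eta'\le\eta$ by Lemma \ref{lem:prop}(b). So assume $m'>m$, which gives $0<\theta'\le\theta<\bar\theta$. By optimality, the one-sided derivatives of $S$ satisfy $S'_-(\theta')\ge\sigma\lambda'$ and $S'_+(\theta)\le\sigma\lambda$. By the convexity in (H1), $S'_-(\theta')+K\theta'\le S'_+(\theta)+K\theta$. Hence $\sigma(\lambda'-\lambda)\le K(\theta-\theta')$. Lemma \ref{lem:prop}(d) now gives
\[
(\rho'-\rho)(\eta'-\eta)\le\frac Kw\,(w\theta-w\theta')(w\theta'-v\theta)\le\frac{K\theta^2(w-v)^2}{4w}.
\]
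By (H1), $\rho'-\rho\ge K(w-v)/(4\sigma^2vw)$. Using $m^2\le2\eta$, we conclude that
\[
\eta'-\eta\le\sigma^2\theta^2v(w-v)=m^2\Big(\frac wv-1\Big)\le2\eta\Big(\frac wv-1\Big)\le\eta\Big(\frac{w^2}{v^2}-1\Big).
\]

\emph{Under (H2).} Put $m_-=\sigma v_0\theta^*/2$ and $m_+=2\sigma v_0\theta^*$, and take $\rho_0$ from Lemma \ref{lem:narrow}. We fix $\eps_0\in(0,\min(\rho_0,\gamma\ln2)]$ so small that
\[
\frac{\Phi(m_+,\eps_0)}{v_0}<\max S-\max_{[0,\theta^*/2]}S .
\]
This is possible by Lemma \ref{lem:prop}(c). Hypothesis (H2) gives $\gamma\ln(v_1/v_0)\le\eps_0$, so $v_1\le2v_0$. Hence $\Gamma(v,\theta^*)\le\Phi(m_+,\eps_0)/v_0$, and it follows that $\theta^*/2<\theta\le\theta^*$.

For $t\in[v,w]$, the point $(\sigma t\theta,\ \rho+\gamma\ln(t/v))$ therefore lies in $[m_-,m_+]\times(0,\rho_0]$. By Lemma \ref{lem:narrow}, the function
\[
t\mapsto t^{-2}\,\eta\big(\sigma t\theta,\ \rho+\gamma\ln(t/v)\big)
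\]
is nonincreasing on $[v,w]$. Its value at $v$ is $q(v)$. Its value at $w$ is at least $q(w)$ by Lemma \ref{lem:prop}(b), because $\theta\ge\theta'$ and $\rho+\gamma\ln(w/v)\le\rho'$.
\end{proof}

\subsection{Best responses of firm \emph{J}}

We use the Bou\'e--Dupuis formula \cite{BD} in the form of \cite[Lemma 1]{Chen}. Let $(Y_t)_{t\le1}$ be a standard Brownian motion. For $F:\R\to\R$ Lipschitz and $s>0$,
\begin{equation}\label{BD}
\frac1s\ln\E\,\ee^{sF(Y_1)}=\sup_\alpha\E\Big[F\Big(Y_1+s\int_0^1\alpha_t\,dt\Big)-\frac s2\int_0^1\alpha_t^2\,dt\Big],
\end{equation}
where $\alpha$ ranges over progressively measurable processes with $\E\int_0^1\alpha_t^2dt<\infty$. The next lemma is the convexity argument of \cite{AC,Chen}, applied jointly to the exponent and to a shift.

\begin{lemma}\label{lem:tangent}
For all $m\ge0$, $\rho>0$, $s>0$ and $y\in\R$,
\[
\frac1s\ln\E\,\ee^{s\,\ell_{m,\rho}(Y+y)}\ge(s-1)\,\eta(m,\rho)+my .
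\]
\end{lemma}

\begin{proof}
Apply \eqref{BD} to $F=\ell(\cdot+y)$. Since $\ell$ is convex, for each $\alpha$ the expectation on the right is convex in $(s,y)$. So is the supremum. At $(s,y)=(1,0)$ it vanishes, and its partial derivatives are $\E[\ell\ee^\ell]=\eta$ and $\E[\ell'\ee^\ell]=\E[Y\ee^\ell]=m$. A convex function lies above its tangent plane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{prop:mono}, $\hat U$ is finite, nonnegative and convex on $(v_0,v_1)$.

We first check that type $v$ gets $\hat U(v)$ from its own contract and action. If $\hat\imath(v)\ne0$, this follows from \eqref{R} and $\E\,\ee^\ell=1$, and then $Z_v=\ee^{\ell}$ with $\ell=\ell_{\hat m(v),\rho(v)}$. If $\hat\imath(v)=0$, then $S(\hat\theta(v))=-p\le S(0)$, so $\hat\theta(v)=0$. In that case $q=0$ on $[v,v_1)$ and $\hat U(v)=0$.

Now let type $w=sv$ sign the contract of type $v$. If $\hat\imath(v)=0$, it gets $0\le\hat U(w)$. Otherwise, let it produce any feasible reduction $x_v-\sigma y$. By \eqref{dev}, the convexity of $k_i$ and Lemma \ref{lem:tangent}, it gets at most
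\begin{equation}\label{global}
\hat U(v)+\sigma\hat\theta(v)y-\frac{(s-1)v^2q(v)+\hat m(v)y}{v}=\hat U(v)-(w-v)q(v).
\end{equation}
This is at most $\hat U(w)$, because $q$ is nonincreasing. So \eqref{IC} holds.

For this menu, \eqref{payoff}, \eqref{rent} and \eqref{chain} are equalities. Its value is therefore $\bar u$, and it is optimal by Theorem \ref{th:bound}.

Conversely, an optimal menu must give equality in \eqref{payoff}, \eqref{rent} and \eqref{chain} for almost every type. Proposition \ref{prop:mono} then gives $\theta_v=\hat\theta(v)$. Next, $Z_v$ is the minimizer of Lemma \ref{lem:min}; this includes the case $\theta_v=0$, where both entropies must vanish. Equality in \eqref{rent} gives $U(v)=\hat U(v)$. Equality in \eqref{payoff} fixes the situation up to ties, and gives $a=\hat a_2$ in Situation 2. Finally, $X_v=U(v)-v^{-1}\ln Z_v$ shows that the payment is \eqref{R}.
\end{proof}

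\begin{remark}\label{rem:mir}
These formulas also give Mirrlees' result for a known type $v$. By \eqref{payoff}, the value is at most $\max S$. Equality would require $Z_v=1$, that is, full reimbursement of the cost. Firm $J$ would then make no effort, and $S(0)<\max S$. On the other hand, take \eqref{R} with power $\theta^*$, no rent and any $\rho>0$. By \eqref{global} with $s=1$, it induces the intended action. It loses at most $\Phi(\sigma v\theta^*,\rho)/v$, which tends to $0$ with $\rho$.
\end{remark}

\section{Proof of the comparison result}\label{sec:p3}

\begin{proof}[Proof of Theorem \ref{th:comp}]
The criterion follows from $S_1-S_2=N_1-N_2$. If $\hat\imath(v)=0$, we saw that $\hat\theta(v)=0$. Then $\hat\theta(w)=0$ and $\hat\imath(w)=0$ for all $w>v$. The set $\{N_1\ge N_2\}$ is an interval, since $N_1$ increases and then decreases. As $\hat\theta$ is monotone, $\{\hat\imath=1\}$ is the intersection of two intervals.

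Assume $\theta_e\le\theta_a$. Then $\hat\theta\le\theta^*\le\theta_a$, so $N_1\circ\hat\theta$ is nonincreasing. This gives the thresholds $w_1$ and $w_2$.

If $\hat\imath(v)=1$ for some $v$, then $N_1(\theta^*)\ge N_1(\hat\theta(v))\ge N_2$, so $S_1(\theta^*)=\max S$. Thus $\max S_1<\max S_2$ implies $w_1=v_0$.

Suppose finally that $\max S_1>\max S_2$. The increasing function $\rho$ tends to $0$ at $v_0$. Otherwise $(\ln G)'=1/(v\rho)$ would be bounded, contrary to $G(v_0)=0$. So $\Gamma(v,\theta^*)\to0$ as $v\downarrow v_0$. For $v$ close to $v_0$,
\[
S(\hat\theta(v))\ge\max S-\Gamma(v,\theta^*)>\max(-p,\max S_2),
\]
and hence $\hat\imath(v)=1$.
\end{proof}

\section{Proof of the small uncertainty result}\label{sec:p4}

\begin{proof}[Proof of Theorem \ref{th:small}]
Write $v=v_0(1+\eps t)$ with $t\in(0,1)$, so that $\rho(v)=\eps t/(1+\eps t)$. All maxima can be taken over $\theta\in[0,\theta^*]$. In the three cases, $\sigma v\theta$ then stays bounded and $\rho\to0$. By Lemma \ref{lem:huber} and the homogeneity of $h$,
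\begin{equation}\label{asym}
\Gamma(v,\theta)=(1+o(1))\,\frac{h_{\rho(v)}(\sigma v\theta)}v=(1+o(1))\,h_{\rho(v)/v}\big(\sigma\sqrt v\,\theta\big),
\end{equation}
uniformly in $t$ and $\theta$.

(i) For small $\eps$, (H2) holds with $\gamma=1/2$. So an equilibrium exists and
\[
\max S-u_I=\int_0^1\min_\theta\{\max S-S(\theta)+\Gamma(v,\theta)\}\,dt .
\]
Since $|h_\rho(m)-\sqrt{2\rho}\,m|\le\rho$, \eqref{asym} gives $\Gamma(v,\theta)/\sqrt\eps\to\sigma\theta\sqrt{2t}$ uniformly. The choice $\theta=\theta^*$ bounds the integrand from above by $\sqrt\eps\,(\sigma\theta^*\sqrt{2t}+o(1))$. In particular $S(\hat\theta(v))\to\max S$, so $\hat\theta(v)\to\theta^*$ uniformly in $t$. The integrand is at least $\Gamma(v,\hat\theta(v))$, which has the same expansion. We conclude with $\int_0^1\sqrt{2t}\,dt=2\sqrt2/3$.

In cases (ii) and (iii), let $\tau=\lim\eps/v_0\in[0,\infty]$. Then $\rho(v)/v\to\tau t$ and $\sigma\sqrt v\to\sqrt\omega$. The function $h_r(m)$ is continuous on $[0,\infty]\times\R_+$. By \eqref{asym} and bounded convergence,
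\begin{equation}\label{lim}
\bar u\to\int_0^1\max_\theta\big\{S(\theta)-h_{\tau t}(\sqrt\omega\,\theta)\big\}\,dt .
\end{equation}
An affine payment of slope $1-\theta$ induces the power $\theta^+$ for every type, and its risk premium is $v\sigma^2\theta^2/2$. So, by \eqref{payoff}, a menu of affine payments gives at most $u_{\rm aff}$. Conversely, let $\theta$ attain $u_{\rm aff}$, and choose a situation that attains $S(\theta)$. If it is Situation 0, then $\theta=0$ and offering nothing gives $u_{\rm aff}$. Otherwise, offer the affine contract of slope $1-\theta$ with which type $v_1$ would break even. All types accept it, and firm $I$ gets $S(\theta)-(1+\eps)\omega\theta^2/2\to u_{\rm aff}$.

(ii) For $\tau=\infty$, the limit \eqref{lim} is $u_{\rm aff}$. Theorem \ref{th:bound} and the offer just described give the claim.

(iii) Here (H1) holds, so $u_I=\bar u$. The integrand in \eqref{lim} is at least $u_{\rm aff}$. As $t\to0$ it tends to $\max S$, which exceeds $u_{\rm aff}$ because $S(0)<\max S$. So the limit is strictly larger than $u_{\rm aff}$.
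\end{proof}

\end{document}
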